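# The Limits of Rank-Induced PL Mirror Descent: Worst-Case Regret and the Price of Rank-Faithfulness for Sleeping Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case regret of Rank-Induced Plackett–Luce Mirror Descent (RIPLM; Zhang, 2025), which is diagonal AdaGrad on softmax scores. For $N\ge4$ experts, fixed parameters and $T\to\infty$, its regret against the best ranking is
$$T-\exp\Big(\Theta\big(\sqrt{2^{-N}\ln T}\big)\Big).$$
If no expert ever sleeps, $2^{-N}$ is replaced by $1/N$. The implied constants are universal. We then show that no other algorithm has the guarantee claimed for RIPLM. If a possibly randomized algorithm commits to Plackett–Luce weights, then a regret bound in terms of the square root of its own variance needs a coefficient of order $(TN\ln N)^{1/4}$. This is tight up to a factor $\ln N$.

## 1. From Rank-Faithful Sleeping Experts

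Three lines of work lead to the questions studied here.

### 1.1 The Rank Benchmark

An *input* is a fixed sequence of nonempty awake sets $E_t\subseteq[N]$ and losses $\ell_t\in[0,1]^{E_t}$. In round $t$ the learner plays a distribution $p_t$ on $E_t$ and then sees $\ell_t$. A ranking $\sigma$ plays its first awake expert $\sigma(E_t)$, and
$$\mathrm{Reg}_T=\sum_{t=1}^T\langle p_t,\ell_t\rangle-\min_\sigma\sum_{t=1}^T\ell_{t,\sigma(E_t)}.$$
Kleinberg et al. (2010) showed that the minimax regret is $\Theta(\sqrt{TN\ln N})$. They, and Kanade and Steinke (2014), also gave conditional hardness results for efficient learners.

### 1.2 Second-Order Bounds

Let $V_T=\sum_t\mathrm{Var}_{i\sim p_t}(\ell_{t,i})$. Running AdaHedge (de Rooij et al., 2014) over all rankings gives regret $O(\sqrt{V_TN\ln N}+N\ln N)$, but this plays mixtures of rankings.

Building on Bergam et al. (2022), Zhang (2025) asks for an algorithm that is also *rank-faithful*, meaning that it plays a Plackett–Luce (PL) distribution in every round. With a uniform prior and fixed temperature $\tau$, Theorem 1 of that paper would give
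$$\mathrm{Reg}_T=O\Big(\tau^{-1}\sqrt{NV_T(\ln N+\ln\ln T)}\Big)\tag{1}$$
for RIPLM. Its proof applies a mirror-descent inequality to a function that is not convex in the scores. Both of our main results contradict (1).

Marinov and Zimmert (2021) ruled out bounds in $V_T$ that adapt optimally to every quantile of a large expert class. The obstruction found here is different, and is already present with four experts.

### 1.3 Gradient Methods on Softmax Scores

Softmax policy gradient can be slow from a bad initialization (Mei et al., 2020), and can take exponential time in Markov decision processes (Li et al., 2021). Hennes et al. (2020) observed linear regret experimentally with three actions. Barakat et al. (2026) proved linear regret for constant-step gradient descent under a reparameterization that is not Hessian-compatible. None of these results determines the worst-case regret of AdaGrad on softmax scores.

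### 1.4 Motivation and Results

We answer three questions.

- **What does RIPLM guarantee?** When the best ranking earns reward $T$, RIPLM may earn only $\exp(\Theta(\sqrt{\ln T}))$, and it always earns that much (Theorem 1).
- **What does sleeping cost it?** The dependence on the number of experts changes from $N$ to $2^N$ (Theorem 1).
- **Can another rank-faithful algorithm achieve (1)?** No. The factor $\sqrt{\ln\ln T}$ must become $T^{1/4}$, and that suffices (Theorems 2 and 3).

We borrow three ideas. The doubling construction behind $2^N$ adapts reversible pebbling (Bennett, 1989; Li et al., 1998). Our potential for always-awake experts is a weighted form of the cup-game invariant (Dietz and Sleator, 1987). Theorem 2 uses the tournament of Kleinberg et al. (2010). Shah (2024) studies a related extremal problem for Elo ratings, in which all players share one step size.

## 2. The Worst-Case Regret of RIPLM

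### 2.1 Algorithm

Fix $\eta,\tau,\delta>0$. RIPLM starts from $s_1=0$, plays $p_t(i)\propto e^{s_{t,i}/\tau}$ on $E_t$, and updates each awake expert by
$$g_{t,i}=\frac{p_t(i)}{\tau}\big(\ell_{t,i}-\langle p_t,\ell_t\rangle\big),\qquad s_{t+1,i}=s_{t,i}-\frac{\eta\, g_{t,i}}{\sqrt{\delta+\sum_{r\le t}g_{r,i}^2}}.$$

We use rewards $y_{t,i}=1-\ell_{t,i}$ and rescaled scores $x_t=s_t/\tau$. Put $w_t=\langle p_t,y_t\rangle$ and $h_{t,i}=p_t(i)(y_{t,i}-w_t)$, with $h_{t,i}=0$ for sleeping experts. The update becomes
$$x_{t+1,i}=x_{t,i}+\frac{h_{t,i}}{m_{t,i}},\qquad m_{t,i}^2=\mu_0^2+\kappa\sum_{r\le t}h_{r,i}^2,\tag{2}$$
where $\mu_0=\tau^2\sqrt\delta/\eta$ and $\kappa=\tau^2/\eta^2$.

We call $m_{t,i}$ the *mass* of expert $i$. Since $\sum_ih_{t,i}=0$, a score update at fixed masses preserves the center of mass.

### 2.2 Explicit Regret Bounds

We treat two classes of inputs together. Set
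$$K=\begin{cases}N&\text{for inputs with }E_t=[N]\text{ in every round},\\ 2^N&\text{for arbitrary inputs.}\end{cases}$$

**Theorem 1 (Worst-case regret, fixed temperature).** *Fix $N\ge4$ and $\eta,\tau,\delta>0$. Let $\mathcal R_T$ be the supremum of the regret of RIPLM over either class of inputs. For all sufficiently large $T$,*
$$T-\exp\Big(600\sqrt{\tfrac{\ln T}{K}}\Big)\;\le\;\mathcal R_T\;\le\;T-\exp\Big(\tfrac14\sqrt{\tfrac{\ln T}{K}}\Big).$$

*Proof sketch.* In $e^{O(L)}$ rounds, an adversary can separate two groups of experts by a score difference $L$. It can also increase masses by alternating the rewards. Adding mass to the upper group and then reuniting the groups raises their center of mass by $\Omega(L)$. Repeating this $L$ times leaves an untouched expert $\Omega(L^2)$ behind. Using fresh triples of experts in turn gives $\Omega(NL^2)$.

When experts can sleep, light experts can carry score between heavy ones that are never awake together. Each extra light expert nearly doubles the possible separation, which gives $\Omega(2^NL^2)$.

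Two potential functions show that no input does better. Appendix A has the full proof. ∎

Let $W=\sum_tw_t$ be the reward of RIPLM, and let $W^\star$ be the reward of the best ranking.

**Corollary 1 (Reward guarantee).** *There is $C=C(N,\eta,\tau,\delta)$ such that, on every input of the class,*
$$W^\star\le\exp\big(9K(\ln(1+W)+C)^2\big).$$

**Corollary 2 (Collapse and lock-in).** *For large $t$, the infimum over inputs of the smallest probability of an awake expert after $t$ rounds is $\exp(-\Theta(K\ln^2t))$. After a suitable input of $t$ rounds, RIPLM earns $O(1)$ in total over the next $\exp(\Omega(K\ln^2t))$ rounds, although one fixed expert earns $1$ in each of them. The constants in $\Theta$ and $\Omega$ are universal.*

**Remark 1 (The role of AdaGrad).** With a constant step size the masses never change. The proof of Lemma 7 then bounds score differences by $O_N(\ln t)$, so probabilities decay at most polynomially. The superpolynomial collapse comes from the adaptive step sizes.

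**Remark 2 (Scope).** Theorem 1 is asymptotic, and its threshold on $T$ grows quickly with $N$. It does not cover horizon-dependent parameters or Zhang's optional cooling schedule. The next section covers both.

## 3. Minimax Lower Bound for Rank-Faithful Algorithms

We call an algorithm *rank-faithful* if, before seeing $E_t$, it chooses weights $u_t\in(0,\infty)^N$ and then plays $p_t(i)\propto u_t(i)$ on $E_t$. The choice may be randomized, may depend on $T$ and on the past, and may use unlimited computation. Both $\mathrm{Reg}_T$ and $V_T$ are computed from the PL distributions actually played.

Every version of RIPLM is rank-faithful. Choosing the weights before seeing $E_t$ is what gives the definition content, since every positive distribution on $E_t$ is PL for some weights.

In this section $N\ge4$, $H=N\ln N$ and $T\ge H$.

**Theorem 2 (Variance increases regret).** *There is a universal $c_0>0$ with the following property. For every rank-faithful algorithm and every $\varepsilon\in(0,1]$, some input with two awake experts per round and losses in $\{0,\varepsilon\}$ satisfies*
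$$\mathbb E\,\mathrm{Reg}_T\;\ge\;\frac{\mathbb E V_T}{6\varepsilon}+c_0\,\varepsilon\sqrt{HT}.$$

*Proof sketch.* On a random Condorcet cycle, several rankings have the same expected loss. Every PL distribution exceeds that loss by a fixed fraction of its variance. A tournament combines $\Theta(N\ln N)$ such games so that one ranking benefits from the fluctuations of all of them. See Appendix B. ∎

**Corollary 3 (No variance adaptivity).** *If a rank-faithful algorithm satisfies $\mathbb E\,\mathrm{Reg}_T\le a\sqrt{\mathbb EV_T}+b$ on all inputs of length $T$, then*
$$\tfrac32a^2+b\ge c_0\sqrt{HT}.$$
*Moreover, no rank-faithful algorithm satisfies $\mathbb E\,\mathrm{Reg}_T\le F(\mathbb EV_T)$ for all horizons and inputs, for any finite nondecreasing function $F$.*

Thus $a=\Omega((HT)^{1/4})$ unless $b$ alone is as large as the minimax regret. The next theorem matches this up to a factor $\ln N$.

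**Theorem 3 (Attaining the exponent $1/4$).** *Some rank-faithful algorithm satisfies, on every input of length $T$,*
$$\mathbb E\,\mathrm{Reg}_T\le10\,(\ln N)\,(HT)^{1/4}\sqrt{\mathbb EV_T}+2H.$$

*Proof sketch.* Draw a ranking from AdaHedge, and occasionally soften it at a random temperature. The variance created in this way controls both the cost of softening and the variance of AdaHedge. The algorithm is inefficient and serves only to show tightness. See Appendix C. ∎

## 4. Conclusion

The worst-case regret of RIPLM is $T-T^{o(1)}$. We determined the logarithm of the second term up to universal constants, with and without sleeping. Changing the update rule cannot recover a variance-adaptive guarantee, because rank-faithfulness itself costs a factor $T^{1/4}$.

Three questions remain: (i) the leading constants in Theorem 1, (ii) the transition from $N$ to $2^N$ when only a few experts may sleep, and (iii) the factor $\ln N$ between Corollary 3 and Theorem 3.

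# Appendix: Detailed Proofs

## Appendix A: Full Proof of Theorem 1

In this appendix, $C$ denotes constants that depend only on $N,\eta,\tau,\delta$. Write $\rho=1/\mu_0$. For a vector $z$ let $z(A)=\sum_{i\in A}z_i$, and let $\bar x_A=\sum_{i\in A}m_ix_i/m(A)$.

The *depth* of an awake expert $i$ is $\max_{j\in E}x_j-x_i$. An expert of depth $d$ has probability between $e^{-d}/N$ and $e^{-d}$. The definition of $h_t$ gives
$$\sum_ih_{t,i}=0,\qquad -p_t(i)w_t\le h_{t,i}\le w_t\le1.\tag{3}$$
In particular, each score moves by at most $\rho$ per round.

Sections A.1–A.4 construct the hard inputs. Sections A.5–A.7 prove that they are optimal.

### A.1 Steering the scores and masses

Fix $L\ge1$. Consider an ideal process that starts with all scores $0$ and all masses $\mu_0$. It has two operations, each performed with a specified awake set $E$.

- A **move** uses a zero-sum vector $q$ supported on $E$. It changes each $x_i$ to $x_i+q_i/m_i$ along a straight line and leaves the masses fixed.
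- A **load** of amount $G\ge0$ on two distinct experts $i,j\in E$ adds $G$ to both $m_i^2$ and $m_j^2$ and leaves the scores fixed.

An operation is *legal* if the experts it changes have depth at most $L$ throughout. A schedule has *size* $Q\ge1$ if it has at most $Q$ operations and every $\|q\|_\infty$ and $G$ is at most $Q$.

**Lemma 1 (Simulation).** *For every legal schedule of size $Q$, there is an input of at most $CQ^6e^{2L}$ rounds, using the same awake sets, after which every score of RIPLM is within $1$ of its ideal final value.*

*Proof.* Let $n$ be even. We first prescribe the vectors $h_t$ and run (2). Replace a move by $n$ rounds with $h_t=q/n$. Replace a load by $n$ rounds with
$$h_{t,i}=-h_{t,j}=\pm\sqrt{G/(\kappa n)},$$
where the signs alternate and all other coordinates vanish.

A simulated load adds exactly $G$ to both squared masses. All simulated moves together add at most $\kappa Q^3/n$ to any squared mass. During a move, the true and ideal values of $1/m_i$ therefore differ by at most $CQ^3/n$. So each move adds at most $CQ^4/n$ to the error in a score.

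During a load, the increments of a score alternate in sign and do not increase in magnitude. Their partial sums are thus at most $C\sqrt{Q/n}$ in absolute value.

The total error at any time is at most $C(Q^5/n+Q^{3/2}/\sqrt n)$. Take $n$ of order $Q^5e^{2L}$, with a large enough constant. Then the error is at most $1$, and $|h_{t,i}|\le e^{-L-2}/(2N)$.

Every expert with $h_{t,i}\ne0$ now has true depth at most $L+2$, so $|h_{t,i}|\le p_t(i)/2$. The rewards $y_{t,i}=\frac12+h_{t,i}/p_t(i)$ lie in $[0,1]$ and give $w_t=\frac12$. They therefore produce the prescribed $h_t$. ∎

### A.2 Raising the center of mass

Suppose the experts of a set $S$ are tied at score $z$. Suppose three of them, $a,b,c$, have mass $\mu$ each, and the rest have total mass $R\le\mu$. A *cycle of width $D$* has four steps.

1. By moves supported on $S$, place $c$ at distance $D$ below the other members of $S$, which end up tied.
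2. Load $(a,b)$ by $3\mu^2$.
3. By moves supported on $S$, tie all of $S$ again.
4. Load $(a,c)$ and $(b,c)$ by $3\mu^2$ each.

**Lemma 2 (One cycle).** *After the cycle, $S$ is tied at a score of at least $z+D/12$, and $a,b,c$ each have mass $\sqrt7\mu$.*

*Proof.* Moves preserve $\bar x_S$. Step 1 therefore raises the upper group by $D\mu/(3\mu+R)$. Step 2 doubles the masses of $a$ and $b$, so step 3 lowers the upper group by $D\mu/(5\mu+R)$. The net rise is
$$\frac{2D\mu^2}{(3\mu+R)(5\mu+R)}\ge\frac D{12}.$$
Each of the three squared masses receives two loads of $3\mu^2$. ∎

### A.3 Bridging a gap with light experts

Suppose experts $1,\dots,n$, the *helpers*, have masses $m_j=(N+1)^j\mu_0$. A *body* is a set of experts whose scores are kept tied. Let $X$ and $Y$ be disjoint bodies that contain none of these helpers and satisfy
$$\underline m:=\min\{m(X),m(Y)\}\ge(N+1)^{n+1}\mu_0.$$
Put $D_n=2^n(1-1/N)^{2n}L$.

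A *position* consists of a value $d=x_Y-x_X\in[-D_n,D_n]$ and a choice of one body, with which all the helpers are tied. Given the center of mass of $X$, $Y$ and the helpers, a position determines their scores.

**Lemma 3 (Bridge).** *Any position can be changed into any other by at most $C\underline m$ legal moves, each with $\|q\|_\infty\le CL\underline m$. Only members of $X$, members of $Y$ and helpers are awake during these moves.*

*Proof.* We use induction on $n$. For $n=0$, one move with awake set $X\cup Y$ suffices, and it has $\|q\|_\infty\le2L\underline m$.

Let $n\ge1$, and let $\nu$ be the total mass of the helpers. Summing the geometric series gives $\nu\le\underline m/N$. Hence
$$\alpha=\frac{\nu}{m(X)+\nu}\quad\text{and}\quad\beta=\frac{\nu}{m(Y)+\nu}$$
lie in $(0,1/N)$. Consider configurations in which all $n$ helpers share a score $z$. Use the coordinates $u=z-x_X$ and $v=x_Y-z$.

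Apply the induction hypothesis to the bodies $X$ and $\{n\}$, with helpers $1,\dots,n-1$ tied to expert $n$ at the start and at the end. This changes $u$ from any value in $[-D_{n-1},D_{n-1}]$ to any other. It fixes $x_Y$, and it fixes the center of mass $x_X+\alpha u$ of $X$ and the helpers. So it preserves
$$(1-\alpha)u+v.$$
Call this a *left step*. In the same way, a *right step* uses the bodies $\{n\}$ and $Y$. It changes $v$ freely within $[-D_{n-1},D_{n-1}]$ and preserves
$$u+(1-\beta)v.$$
In either step the lighter body is $\{n\}$, whose mass is at most $C$. So a step takes at most $C$ moves, each with $\|q\|_\infty\le CL$.

A position has $(u,v)=(0,d)$ or $(u,v)=(d,0)$. One step connects it, in either direction, to the diagonal point with $u=v=d/(2-\alpha)$ or $u=v=d/(2-\beta)$, respectively. By the definition of $D_n$, this point lies on the segment
$$\{(u,u):|u|\le(1-1/N)D_{n-1}\}.$$

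It remains to travel along this segment. Let $|\xi|\le D_{n-1}/N$. A left step takes $(u,u)$ to $(u+\xi,\;u-(1-\alpha)\xi)$. A right step then returns to the diagonal at
$$u+\xi\,\frac{\alpha+\beta-\alpha\beta}{2-\beta}.$$
All coordinates involved lie in $[-D_{n-1},D_{n-1}]$. Two steps can thus advance by any distance up to $D_{n-1}\max(\alpha,\beta)/(2N)$, in either direction. At most $1+4N/\max(\alpha,\beta)\le C\underline m$ such pairs of steps are needed. ∎

### A.4 Leaving one expert behind

**Lemma 4 (Large gap).** *For each class of inputs and every integer $L\ge1$, some input of at most $Ce^{14L}$ rounds ends with*
$$\max_jx_j-x_N\ge KL^2/1440-2.$$

*Proof.* We describe a legal schedule that never changes expert $N$.

*Always-awake inputs.* Start with $S=[N-1]$. While $|S|\ge3$, do the following.

1. Choose three members of $S$, and load their three pairs equally until each has mass $N\mu_0$.
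2. Run $L$ cycles of width $L$. Steps 1 and 3 of a cycle are single moves.
3. Remove the three experts from $S$.

The other members of $S$ have mass $\mu_0$ each, so $R\le\mu$. Throughout a cycle, the upper group is at least as high as every expert outside $S$. All operations are therefore legal with $E=[N]$. There are $\lfloor(N-1)/3\rfloor\ge N/6$ triples. By Lemma 2, the final top score is at least $NL^2/72$.

*Arbitrary inputs.* Let $S=[N-1]$ consist of $n=N-4$ helpers and three experts $a,b,c$. While all scores are zero, load each pair $(j,a)$ until helper $j$ has mass $(N+1)^j\mu_0$. Load $(b,c)$ until $a,b,c$ have equal masses. Then load their three pairs equally until this mass is at least $(N+1)^{n+1}\mu_0$.

Run $L$ cycles of width $D_n$. Steps 1 and 3 of a cycle use Lemma 3 with $X=\{c\}$ and $Y=\{a,b\}$, the helpers starting and ending with $Y$. Each load wakes only the two tied experts involved. Since $(1-1/N)^{2n}\ge e^{-2}$, we have $D_n\ge2^NL/120$. By Lemma 2, the final top score is at least $2^NL^2/1440$.

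In both schedules all masses are at most $C7^{L/2}$, so the size is at most $C7^L$. Lemma 1 finishes the proof, because $6\ln7+2<14$. ∎

### A.5 A potential for always-awake experts

For masses $m_i\ge\mu_0$ and $L>0$, define
$$\Phi(x,m)=\max_{A\ne\emptyset}\Big[\bar x_A+L\ln\frac{m(A)}{\mu_0}\Big].$$

**Lemma 5.**

*(a) $\max_ix_i\le\Phi(x,m)\le\max_ix_i+L\ln(m([N])/\mu_0)$.*

*(b) If $A$ attains the maximum and $j\notin A$, then $x_j\le\max_ix_i-L$.*

*(c) If $m'\ge m$ coordinatewise, then $\Phi(x,m')-\Phi(x,m)\le L\sum_i\ln(m_i'/m_i)$.*

*Proof.* For (a), singletons give the lower bound, and $\bar x_A\le\max_ix_i$ gives the upper bound.

For (b), let $\theta=m_j/m(A\cup\{j\})$. Adding $j$ to $A$ cannot increase the objective, so
$$0\ge\theta(x_j-\bar x_A)-L\ln(1-\theta)\ge\theta(x_j-\bar x_A+L).$$

For (c), we use the identity
$$\Phi(x,m)=\sup_{z<\max_ix_i}\Big[z+L\ln\Big(\frac{e}{L\mu_0}\sum_im_i(x_i-z)_+\Big)\Big].$$
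It holds because the inner sum equals $\max_Am(A)(\bar x_A-z)$, and for fixed $A$ the best $z$ is $\bar x_A-L$. Replacing $m$ by $m'$ multiplies the inner sum by at most $\prod_i(m_i'/m_i)$. ∎

### A.6 A potential for sleeping experts

With sleeping, the maximizing set must be separated from its complement by a full gap. We obtain this from a weighted cut function.

Label the experts so that $m_1\le\dots\le m_N$, and define
$$M_n=m_1+\dots+m_n,\qquad \lambda_j=\max_{n\ge j}\frac{2^{n-1}}{M_n},\qquad f_m(A)=\sum_{i\in A,\;l\notin A}m_im_l\,\lambda_{i\vee l},$$
where $i\vee l=\max(i,l)$. The sequence $\lambda_j$ is nonincreasing. If $m_j=m_{j+1}$, then $M_{j+1}\le2M_j$, so $\lambda_j=\lambda_{j+1}$. Hence $f_m$ does not depend on how ties are broken. Set
$$\Lambda(x,m)=\max_{A\ne\emptyset}\Big[\bar x_A-L\,\frac{f_m(A)}{m(A)}\Big].$$

**Lemma 6.**

*(a) $\Lambda(0,m)=0$, and $\max_ix_i\le\Lambda(x,m)+2^NL$.*

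*(b) If $A$ attains the maximum, $i\in A$ and $j\notin A$, then $x_i-x_j\ge L$.*

*(c) If $m'\ge m$ coordinatewise, and $M_n'$ is the sum of the $n$ smallest entries of $m'$, then*
$$\Lambda(x,m')-\Lambda(x,m)\le L\sum_{n=1}^N2^n\ln\frac{M_n'}{M_n}.$$

*Proof.* Write $\Lambda=\Lambda(x,m)$. For every set $B$, including the empty set,
$$\sum_{l\in B}m_l(x_l-\Lambda)\le Lf_m(B),\tag{4}$$
with equality at a maximizer.

(a) The first claim follows from $f_m\ge0$ and $f_m([N])=0$. Taking $B=\{i\}$ in (4) gives
$$x_i-\Lambda\le L\sum_{l\ne i}m_l\lambda_{i\vee l}.\tag{5}$$
Since $\lambda_{i\vee l}\le\sum_{n\ge l}2^{n-1}/M_n$, the sum in (5) is at most $\sum_n2^{n-1}<2^N$.

(b) We first show by induction on $k$ that
$$1+\sum_{l<k}m_l\lambda_l\le M_k\lambda_k.\tag{6}$$
This holds for $k=1$. If it holds for $k$, then the left side for $k+1$ is at most $(M_k+m_k)\lambda_k$. There are two cases.

- If $\lambda_k=\lambda_{k+1}$, this is at most $M_{k+1}\lambda_{k+1}$, because $m_k\le m_{k+1}$.
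- Otherwise $\lambda_k=2^{k-1}/M_k$, and it is at most $2^k\le M_{k+1}\lambda_{k+1}$.

Now compare the equality in (4) at $A$ with the inequalities at $A\setminus\{i\}$ and $A\cup\{j\}$. Let $\chi_l=-1$ for $l\in A$ and $\chi_l=1$ otherwise. We obtain
$$x_i-\Lambda\ge L\sum_{l\ne i}\chi_lm_l\lambda_{i\vee l},\qquad x_j-\Lambda\le L\sum_{l\ne j}\chi_lm_l\lambda_{j\vee l}.$$
Let $k=i\vee j$. The difference $|\lambda_{i\vee l}-\lambda_{j\vee l}|$ vanishes for $l>k$ and is at most $\lambda_l-\lambda_k$ for $l<k$. Subtracting the two inequalities and using (6),
$$\frac{x_i-x_j}{L}\ge(m_i+m_j)\lambda_k-\sum_{l<k}m_l(\lambda_l-\lambda_k)\ge M_k\lambda_k-\sum_{l<k}m_l\lambda_l\ge1.$$

(c) Suppose first that one labeling sorts both $m$ and $m'$. Let $\lambda'$ correspond to $m'$, and put
$$\Delta_i=m_i'-m_i,\qquad\Gamma=\sum_n2^{n-1}\frac{M_n'-M_n}{M_n}.$$
Fix a nonempty set $A$. Add to (4) the inequalities (5) for $i\in A$, multiplied by $\Delta_i$. For the terms with $l\in A$, use $\lambda_{i\vee l}\le\lambda_i$. This gives
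$$\frac1L\sum_{i\in A}m_i'(x_i-\Lambda)\le\sum_{i\in A,\;l\notin A}m_i'm_l\lambda_{i\vee l}+m(A)\sum_i\Delta_i\lambda_i.\tag{7}$$
For the last term, $\sum_i\Delta_i\lambda_i\le\sum_i\Delta_i\sum_{n\ge i}2^{n-1}/M_n=\Gamma$. For the first term, note that
$$0\le\lambda_{i\vee l}-\lambda'_{i\vee l}\le\sum_{n\ge l}2^{n-1}\Big(\frac1{M_n}-\frac1{M_n'}\Big).$$
Hence $\sum_lm_l(\lambda_{i\vee l}-\lambda'_{i\vee l})\le\Gamma$ for each $i$. Since $m_l\le m_l'$, the right side of (7) is at most $f_{m'}(A)+2\Gamma m'(A)$. As $A$ was arbitrary,
$$\Lambda(x,m')\le\Lambda(x,m)+2L\Gamma.$$

In general, the line segment from $m$ to $m'$ splits into finitely many pieces, each sorted by a single labeling. On each piece every $M_n$ is affine and nondecreasing. Subdivide the pieces and add up the bounds just proved. As the mesh tends to zero, the sums of the relative increments of $M_n$ converge to $\ln(M_n'/M_n)$. ∎

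### A.7 Bounding the spread of the scores

**Lemma 7 (Spread).** *There is a constant $C$ with the following property. Consider an input of either class on which RIPLM earns total reward $W$, and let $L=\ln(1+W)+C$. Then for all $t\le T+1$,*
$$\max_ix_{t,i}-\min_ix_{t,i}\le8KL^2.$$

*Proof.* By (3), $m_{t,i}^2\le\mu_0^2+\kappa W$. We can therefore choose $C$ so that
$$L\ge\max(1,\rho),\qquad N\rho We^{2\rho-L}\le1,\qquad\ln(Nm_{t,i}/\mu_0)\le L\ \text{ for all }t,i.\tag{8}$$

Split round $t$ into a mass update from $(x_t,m_{t-1})$ to $(x_t,m_t)$, followed by a score update to $(x_{t+1},m_t)$. Use the potential $\Phi$ for always-awake inputs and $\Lambda$ for arbitrary inputs.

*Score updates.* Let $A$ attain the maximum in the potential at $(x_{t+1},m_t)$. The score update increases the potential by at most $h_t(A)/m_t(A)$. This is zero if $A\cap E_t=\emptyset$.

Otherwise, part (b) of Lemma 5 or Lemma 6 shows that every $j\in E_t\setminus A$ has depth at least $L$ in $E_t$ under the scores $x_{t+1}$. Under $x_t$ its depth is at least $L-2\rho$, so $p_t(j)\le e^{2\rho-L}$. By (3),
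$$h_t(A)=-h_t(E_t\setminus A)\le Nw_te^{2\rho-L}.$$
By (8), the increases caused by all score updates sum to at most $1$.

The same holds for $\Lambda(-x,m)$, whose increase is at most $-h_t(A)/m_t(A)$. This vanishes if $E_t\subseteq A$. Otherwise every awake member of $A$ has depth at least $L$ under $x_{t+1}$, and (3) gives the same bound.

*Arbitrary inputs.* By Lemma 6(c) and (8), the mass updates add at most $2^{N+1}L^2$ to each of $\Lambda(x,m)$ and $\Lambda(-x,m)$. Lemma 6(a) then gives
$$|x_{t,i}|\le1+2^{N+1}L^2+2^NL\le4\cdot2^NL^2.$$

*Always-awake inputs.* By Lemma 5(c) and (8), the mass updates add at most $NL^2$ to $\Phi$. By Lemma 5(a), for all $r\le t$,
$$\max_ix_{t,i}\le\max_ix_{r,i}+(N+1)L^2+1.$$
Fix $j$, and let $r\le t$ be the last time at which $j$ has depth at most $L$. Such a time exists because $x_1=0$. In round $r$, the score of $j$ falls by at most $\rho$. In the rounds strictly between $r$ and $t$, it falls by at most $\rho We^{-L}\le1$ in total. Its depth at time $t$ is therefore at most
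$$(N+1)L^2+L+\rho+2\le8NL^2.\qquad∎$$

### A.8 Proof of Theorem 1 and its corollaries

**Upper bound and Corollary 1.** Take $L$ as in Lemma 7. Every awake expert satisfies
$$y_{t,i}\le w_t/p_t(i)\le Ne^{8KL^2}w_t.$$
Hence $W^\star\le NWe^{8KL^2}\le e^{9KL^2}$, which is Corollary 1.

We have $T-\mathrm{Reg}_T=(T-W^\star)+W$. If $W^\star\le T/2$, this is at least $T/2$. Otherwise it is at least $W$, and
$$\ln(1+W)\ge\tfrac13\sqrt{\ln(T/2)/K}-C.$$
For large $T$, both cases give $T-\mathrm{Reg}_T\ge\exp(\frac14\sqrt{\ln T/K})$.

**Lock-in.** Suppose that $x_j-x_N\ge1+\ln(2n/\mu_0)$ for some $j$. For the next $n$ rounds, wake all experts, give reward $1$ to expert $N$, and give reward $0$ to the others.

While $x_j-x_N\ge\ln(2n/\mu_0)$, we have $w_t=p_t(N)\le\mu_0/(2n)$. By (3), the gap then shrinks by at most $2w_t/\mu_0\le1/n$ per round. The condition therefore holds in all $n$ rounds, and RIPLM earns at most $\mu_0/2$ during them.

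**Lower bound.** Apply Lemma 4 with $L=\lceil40\sqrt{\ln T/K}\rceil$. This takes $T_0\le Ce^{14L}$ rounds. For large $T$, we have $T_0<T$ and the resulting gap exceeds $1+\ln(2T/\mu_0)$. Use the lock-in rewards in all remaining rounds. Against a ranking that puts expert $N$ first,
$$\mathrm{Reg}_T\ge T-2T_0-\mu_0/2\ge T-\exp\big(600\sqrt{\ln T/K}\big).$$

**Corollary 2.** Lemma 7 with $W\le t$ gives the lower bound on the probabilities. For the other claims, apply Lemma 4 with $L=\lfloor(\ln t)/15\rfloor$. Pad the input to $t$ rounds with equal rewards, which change nothing. Then wake all experts and use the lock-in argument. ∎

## Appendix B: Full Proof of Theorem 2

Multiplying all losses by $\varepsilon$ multiplies the regret by $\varepsilon$ and the variance by $\varepsilon^2$. An algorithm for the scaled losses defines one for the unscaled losses. So it suffices to treat $\varepsilon=1$.

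**Construction (one game).** A game involves three experts $a,a',b$ and lasts $r$ rounds. In each round, draw one of the ordered pairs
$$(a,b),\qquad(b,a'),\qquad(a',a)$$
uniformly and independently. Wake those two experts. The first has loss $1$ and the second has loss $0$.

**Lemma 8 (PL distributions pay for variance).** *For any positive weights $u$ fixed before the pair is drawn,*
$$\mathbb E\langle p,\ell\rangle\ge\tfrac13+\tfrac16\,\mathbb E\,\mathrm{Var}_{i\sim p}(\ell_i).$$

*Proof.* The losses on the three pairs are
$$\alpha_1=\frac{u_a}{u_a+u_b},\qquad\alpha_2=\frac{u_b}{u_b+u_{a'}},\qquad\alpha_3=\frac{u_{a'}}{u_{a'}+u_a}.$$
They satisfy $\prod_k\alpha_k=\prod_k(1-\alpha_k)$. In terms of their elementary symmetric polynomials $e_1,e_2,e_3$, this says $e_1-1=e_2-2e_3$. Since $e_3\le e_2/3$, we get $e_1-1\ge e_2/3\ge0$. Therefore
$$\sum_k\alpha_k(1-\alpha_k)=e_1-e_1^2+2e_2\le2e_2\le6(e_1-1).$$
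The expected loss is $e_1/3$, and the expected variance is $\frac13\sum_k\alpha_k(1-\alpha_k)$. ∎

**Lemma 9 (Gain in hindsight).** *The smaller of the total losses of the orders $a\succ a'\succ b$ and $b\succ a\succ a'$ has expectation at most $r/3-\sqrt r/5$.*

*Proof.* The first order loses only on $(a,b)$, and the second only on $(b,a')$. The difference $Z$ of their losses is a sum of $r$ independent uniform variables on $\{-1,0,1\}$. So $\mathbb EZ^2=2r/3$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt{2r}}3.$$
The expected minimum is $r/3-\mathbb E|Z|/2$. ∎

**Construction (the tournament).** Let $n=2^d$ be the largest power of two with $2n\le N$. Form $n$ disjoint *teams*, each an ordered pair of experts. A match between teams $(a,a')$ and $(b,b')$ is the game on $a,a',b$. The first team wins if $a\succ a'\succ b$ loses no more than $b\succ a\succ a'$. Otherwise the second team wins.

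Pair up the teams and play these matches one after another. Then recurse separately on the winners and on the losers, ranking all winners above all losers. This uses $J=dn/2$ matches, where $J=\Theta(H)$ and $J\le H\le T$. Take $r=\lfloor T/J\rfloor\ge T/(2J)$. In any remaining rounds, wake two experts with zero losses.

The recursion orders the teams consistently with every match. Replacing each team by its two experts, in order, gives one ranking that attains the smaller loss of Lemma 9 in every game.

**Conclusion.** The random input does not depend on the learner. Given the past, the current game is determined, and the next pair is independent of $u_t$. Summing Lemmas 8 and 9 gives
$$\mathbb E\big[\mathrm{Reg}_T-V_T/6\big]\ge J\sqrt r/5\ge c_0\sqrt{HT}.$$
Some fixed input achieves at least this average. ∎

**Proof of Corollary 3.** For the first claim, take $\varepsilon=1$ and use $a\sqrt v-v/6\le\frac32a^2$ for all $v\ge0$.

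For the second claim, choose $z>0$ with $c_0z>F(1)$, and let $\varepsilon=z/\sqrt T$ for large $T$. On the input of Theorem 2, the expected regret exceeds $F(1)$. The assumed bound then forces $\mathbb EV_T>1$, so the expected regret is at least $\sqrt T/(6z)$. But $V_T\le\varepsilon^2T=z^2$, so the expected regret is at most $F(z^2)$. This is a contradiction for large $T$. ∎

## Appendix C: Full Proof of Theorem 3

We use the following bound of de Rooij et al. (2014, Theorem 6). For $k$ experts with losses in $[0,1]$, AdaHedge has regret at most
$$2\sqrt{V\ln k}+\tfrac43\ln k+2,$$
where $V$ is the sum over rounds of the variance of the losses under its weights.

### C.1 Random temperatures

Fix a ranking $\sigma$, an awake set $E$ and losses $\ell$. For $i\in E$, let $r_i$ be the position of $i$ in $\sigma$ minus the position of $\sigma(E)$. For $\beta\ge0$, let $q_\beta(i)\propto e^{-\beta r_i}$ on $E$. This is the restriction of the weights $e^{-\beta\cdot\mathrm{position}(i)}$, which do not depend on $E$.

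Put $\phi(\beta)=\langle q_\beta,\ell\rangle$ and $\mathrm{osc}(\sigma)=\int_0^\infty|\phi'(\beta)|\,d\beta$. Note that $\phi(\infty)=\ell_{\sigma(E)}$, while $\phi(0)$ does not depend on $\sigma$.

Let $\pi$ be the probability distribution on $[0,\infty)$ with density proportional to $1/\omega(\beta)$, where $\omega(\beta)=(\beta+1/N)(\beta+1)$.

**Lemma 10.** $\mathrm{osc}(\sigma)^2\le10(\ln N)^2\;\mathbb E_{\beta\sim\pi}\mathrm{Var}_{q_\beta}(\ell)$.

*Proof.* We have $\phi'=-\mathrm{Cov}_{q_\beta}(\ell,r)$. Two applications of Cauchy–Schwarz give
$$\mathrm{osc}(\sigma)^2\le\int_0^\infty\frac{\mathrm{Var}_{q_\beta}(\ell)}{\omega(\beta)}\,d\beta\;\cdot\int_0^\infty\omega(\beta)\,\mathrm{Var}_{q_\beta}(r)\,d\beta.$$
Since $\int_0^\infty d\beta/\omega=\frac{\ln N}{1-1/N}$, the first factor is at most $2(\ln N)\,\mathbb E_\pi\mathrm{Var}_{q_\beta}(\ell)$.

For the second factor, let $\zeta(\beta)=\ln\sum_{i\in E}e^{-\beta r_i}$, so that $\zeta''=\mathrm{Var}_{q_\beta}(r)$. The $r_i$ are distinct integers in $[0,N)$, and one of them is zero. Hence
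$$\zeta(0)\le\ln N,\qquad-\zeta'(0)\le N,\qquad0\le\zeta(\beta)\le-\ln(1-e^{-\beta}).$$
The last bound gives $\int_0^\infty\zeta\le\sum_{k\ge1}k^{-2}<\frac53$. Both $\zeta$ and $\zeta'$ decay exponentially. Integrating by parts twice and using $N\ge4$,
$$\int_0^\infty\omega\zeta''=-\frac{\zeta'(0)}N+\Big(1+\frac1N\Big)\zeta(0)+2\int_0^\infty\zeta\le1+\frac54\ln N+\frac{10}3\le5\ln N.\qquad∎$$

### C.2 Proof of Theorem 3

Run AdaHedge over the $N!$ rankings, charging ranking $\sigma$ the loss $\ell_{t,\sigma(E_t)}$. Let $P_t$ be its weights, which are determined by the input. Put $\gamma=\sqrt{H/T}\le1$.

In round $t$, draw $\sigma\sim P_t$. With probability $\gamma$ draw $\beta\sim\pi$, and otherwise set $\beta=\ln T$. Play $q_\beta$. This algorithm is rank-faithful.

Let $U=\sum_t\mathbb E_{\sigma\sim P_t}\mathrm{osc}_t(\sigma)^2$. The expected regret is at most the sum of three terms.

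- **The regret of AdaHedge.** Each loss $\ell_{t,\sigma(E_t)}$ is within $\mathrm{osc}_t(\sigma)$ of $\phi(0)$, which does not depend on $\sigma$. So the cumulative variance of AdaHedge is at most $U$, and its regret is at most $2\sqrt{HU}+\frac43H+2$.
- **Rounds with $\beta\sim\pi$.** These add at most $\gamma\sum_t\mathbb E\,\mathrm{osc}_t(\sigma)\le\gamma\sqrt{TU}=\sqrt{HU}$.
- **Rounds with $\beta=\ln T$.** In these, $q_\beta$ gives probability at least $1-1/T$ to $\sigma(E_t)$. They add at most $1$ in total.

Since $H\ge4\ln4$, we obtain $\mathbb E\,\mathrm{Reg}_T\le3\sqrt{HU}+2H$. Lemma 10 gives $\mathbb EV_T\ge\gamma U/(10\ln^2N)$. Therefore
$$3\sqrt{HU}\le3\sqrt{10}\,(\ln N)\sqrt{H/\gamma}\,\sqrt{\mathbb EV_T}\le10\,(\ln N)(HT)^{1/4}\sqrt{\mathbb EV_T}.\qquad∎$$
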